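\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\MC}{\mathcal C}
\newcommand{\MP}{\mathcal P}
\newcommand{\ME}{\mathcal E}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{SV}
\DeclareMathOperator{\eig}{EIG}
\DeclareMathOperator{\tr}{tr}

\title{Minimax estimation of joint and individual structure\\ in networks with covariates at every edge density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network and its node covariates can share some latent directions while each has others of its own. James, Yuan, Gaynanova and Arroyo showed that a spectral method estimates these components with error $O((\ep_1+\ep_2)/\delta)$, where $\ep_1,\ep_2$ are the noise-to-signal ratios of the network and the covariates, and $\delta$ is the separation of the individual subspaces. We determine the minimax rates for Bernoulli networks with $n$ nodes and any degree parameter $0<d\le n$, for fixed ranks and covariates above their spectral threshold. For the joint components the rate, truncated at one, is
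\[
\ep_1\wedge\ep_2+\frac{\ep_1\vee\ep_2}{\sqrt{n\delta}}+\frac{(\ep_1\vee\ep_2)^2}{\delta\sqrt n}+\frac1{\delta\sqrt{nd^{\,r_1+1}}},
\]
where $\ep_1\asymp d^{-1/2}$ and $r_1$ is the individual rank of the network. The first three terms were known for two matrices with i.i.d.\ Gaussian noise, both above the spectral threshold. The fourth is new. For fixed $\delta$ and $\ep_2\to0$, it shows that consistent estimation is possible exactly when $d\gg n^{-1/(r_1+1)}$, a range that includes networks in which almost every node is isolated.
\end{abstract}

\section{Introduction}

Networks are often recorded together with measurements on their nodes, and the two sources usually overlap only in part. James, Yuan, Gaynanova and Arroyo \cite{JYGA} model this by giving the adjacency matrix and the covariate matrix low-rank means. The intersection of the two column spaces is the joint structure, and what remains of each is individual. For fixed ranks, their main theorem bounds the expected error of a spectral estimator by $O((\ep_1+\ep_2)/\delta)$. For Bernoulli networks, their consistency result requires both expected degrees much larger than $\log n$ and $\ep_2\to0$.

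Neither requirement is necessary for the joint components. If one dataset locates its own column space, the other only has to select a subspace of it, which is a problem with finitely many parameters. We determine how much data this selection takes. Our contributions are as follows.
\begin{itemize}
\item We find the minimax rates of the joint components and of both sets of individual components for Bernoulli networks of every density, with no logarithmic factors (Theorem~\ref{thm:main}).
\item Below the spectral threshold of the network, we show that the selection costs $\delta^{-1}(nd^{r_1+1})^{-1/2}$. The exponent depends on the individual rank of the network and on neither of the other ranks. The upper bound rests on a stability inequality for moment matrices (Lemma~\ref{lem:stab}). The lower bound uses random graphs that agree on all trees with at most $r_1$ edges.
\item Above the threshold, we give an estimator that allows unknown and unequal edge variances (Theorem~\ref{thm:gen}). For fixed ranks, the $\delta$-dependent part of its error is smaller than the bound of \cite{JYGA} by a factor of order at least $\sqrt n$.
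\end{itemize}

\subsection{Related Work}

The decomposition into joint and individual parts is due to Lock et al.\ \cite{Lock}, and the estimator of \cite{JYGA} is a network version of AJIVE \cite{Feng}. Under Gaussian noise, Yang and Ma \cite{YM} gave refined bounds for AJIVE and a lower bound with the $\delta^{-1/2}$ term, and Li and Lyu \cite{LL} treated views of unequal strength. Different models with shared structure are studied in \cite{LXZ,Agt}.

The closest work, and the best earlier result that we know, is that of Song, Yang and Ma \cite{SYM}. For two rectangular matrices with i.i.d.\ Gaussian noise, they proved that the first three terms above are the minimax rate for the shared subspace, with sharp dependence on the ranks when these are comparable. Both of their bounds assume that $\ep_1\vee\ep_2$ is below a small constant, a condition that they note need not be necessary. Their bias correction uses formulas for homoskedastic spiked matrices, which do not cover Bernoulli edges. Theorem~\ref{thm:main} removes the condition on $\ep_1$ for networks, and shows that the three-term formula is then false whenever $r_1\ge2$. Reading the intersection from a corrected Gram matrix is the approach of \cite{SYM}. The geometry in Steps 1 and 2 of our lower bound also appears there.

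Several other ingredients have precedents. Block-wise node splitting is used in network cross-validation \cite{CL}. Self-avoiding paths were used for community detection by Massouli\'e \cite{Mas}, and related statistics were used by Kong and Valiant \cite{KV17,KV18} to estimate spectral moments from very little data. Projecting estimated moments onto feasible ones is the denoised method of moments of Wu and Yang \cite{WY}. Moment matching is a standard route to lower bounds, and our use of an auxiliary subcritical graph is in the spirit of information percolation \cite{PW}.

\subsection{Notation}

We write $\MC(B)$ for the column space of $B$, $\MP_{\mathcal V}$ for the projection onto $\mathcal V$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Singular values $\sigma_j(B)$ are in decreasing order. The matrices $\sv(B,q)$ and $\eig(B,q)$ hold the $q$ leading left singular vectors and the $q$ eigenvectors with eigenvalues of largest modulus. The loss is the Procrustes distance $\dist(U,V)=\min_O\|U-VO\|_F$ over orthogonal $O$. We write $\E[\xi;\ME]=\E[\xi1_\ME]$. Positive constants $c,C$ may change from line to line.

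\section{Methodology}

\subsection{Modeling joint and individual structure}

We observe a symmetric $A\in\R^{n\times n}$ and $X\in\R^{n\times p}$, where
\[
A=P+E^A,\qquad X=W+E^X .
\]
The entries of $E^X$ and those of $E^A$ on and above the diagonal are independent and centered.

\begin{defn}[\cite{JYGA}]
The joint subspace is $\mathcal M=\MC(P)\cap\MC(W)$. The individual subspaces are $\mathcal R^{(1)}=\MC(\MP_{\mathcal M^\perp}P)$ and $\mathcal R^{(2)}=\MC(\MP_{\mathcal M^\perp}W)$. The components $M,R^{(1)},R^{(2)}$ are orthonormal bases of these spaces, whose dimensions are $r_M,r_1,r_2$.
\end{defn}

As in \cite{JYGA}, the three ranks are known and positive. Put $s_k=r_M+r_k$, $r=r_M+r_1+r_2$ and $V^{(k)}=(M,R^{(k)})$. The \emph{separation} is $1-\|R^{(1)\top}R^{(2)}\|$. The \emph{leverage} $\mu$ is the largest squared norm of a row of $V^{(1)}$ or $V^{(2)}$.

\subsection{Estimation}

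We use one method above the spectral threshold of the network and another below it. If a step is undefined, for example because a matrix is singular, the method returns arbitrary orthonormal matrices.

\subsubsection{Cross-Fitted Spectral Method}

Given bases $F_1,F_2$ of $\MC(P),\MC(W)$, the kernel of the Gram matrix of $(F_1,-F_2)$ determines $\mathcal M$. Plugging in estimated bases biases this Gram matrix. For the network, we remove the bias by embedding each node twice, using disjoint sets of edges. For the covariates, we subtract an estimate of it. Below, $\wt A_{aa}$ is a symmetric matrix computed from the block $A_{aa}$, either the block itself or a trimmed version.

\begin{alg}\label{alg:1}
Input: $A$, $X$ and the ranks.
\begin{enumerate}
\item Assign the nodes independently and uniformly to $S_0,\dots,S_3$. Subscripts as in $A_{ab}$ and $X_a$ denote the corresponding blocks. Let $b(a)<b'(a)$ be the two smallest elements of $\{1,2,3\}\setminus\{a\}$.
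\item Put $G_a=\eig(\wt A_{aa},s_1)$ and $L^{(1)}_b=G_b(G_0^\top A_{0b}G_b)^{-1}$ for $b=1,2,3$. Let $Y'$ and $Y''$ have row blocks $A_{ab}L^{(1)}_b$, with $b=b(a)$ and $b=b'(a)$ respectively. Set
\[
Y^{(1)}=\tfrac12(Y'+Y''),\qquad \wh\Gamma_{11}=\tfrac12(Y'^\top Y''+Y''^\top Y').
\]
\item Put $\wh\tau^2=\sum_{j>s_2}\sigma_j^2(X)/\{n(p-s_2)\}$, $\Omega_a=X_a^\top X_a-|S_a|\wh\tau^2I$, $H_b=\sv(X_b^\top,s_2)$, and
\[
L^{(2)}_1=H_1(H_1^\top\Omega_0H_1)^{-1/2},\qquad L^{(2)}_2=H_2(L_1^{(2)\top}\Omega_0H_2)^{-1}.
\]
Let $Y^{(2)}$ have row blocks $X_aL^{(2)}_{b(a)}$, and set $\wh\Gamma_{22}=\sum_aL_{b(a)}^{(2)\top}\Omega_aL^{(2)}_{b(a)}$.
\item Set $\wh\Gamma_{12}=\wh\Gamma_{21}^\top=Y^{(1)\top}Y^{(2)}$. Let $\wh K$, with row blocks $\wh K_1,\wh K_2$, hold orthonormal eigenvectors for the $r_M$ algebraically smallest eigenvalues of
\[
\wh\Gamma=\begin{pmatrix}\wh\Gamma_{11}&-\wh\Gamma_{12}\\-\wh\Gamma_{21}&\wh\Gamma_{22}\end{pmatrix}.
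\]
\item For $k=1,2$, return $\wh M^{(k)}=\sv(Y^{(k)}\wh K_k,r_M)$ and $\wh R^{(k)}=\sv(\MP_{\MC(\wh M^{(k)})^\perp}Y^{(k)},r_k)$.
\end{enumerate}
\end{alg}

\subsubsection{Path-Counting Method}

Suppose that $0\le P_{ij}\le d/n$, that $\sigma_{s_1}(P)\ge\gamma d$, and that the separation is at least $\delta$. For small $d$ the eigenvectors of $P$ cannot be estimated, but the matrices $V^{(2)\top}P^jV^{(2)}$ can be estimated for small $j$. We fit to them an $r\times r$ matrix that represents $P/d$ on $\MC(P)+\MC(W)$.

Let $J=(I_{s_2},0)^\top\in\R^{r\times s_2}$. For symmetric $B\in\R^{r\times r}$ define
\[
m_j(B)=J^\top B^jJ,\qquad Q(B)=J^\top\MP_{\ker B}J.
\]
Let $\mathcal B$ be the compact set of such $B$ with rank $s_1$, nonzero singular values in $[\gamma,1]$, and $\sigma_{r_2}(Q(B))\ge\delta$. For $B\in\mathcal B$, the kernel of $Q(B)$ has dimension $r_M$.

\begin{alg}\label{alg:2}
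Input: $A$, $X$, the ranks, and $d,\gamma,\delta$.
\begin{enumerate}
\item Run Steps 1 and 3 of Algorithm~\ref{alg:1}. Let $\bar Y=Y^{(2)}\wh\Gamma_{22}^{-1/2}$, with rows $\bar y_i^\top$.
\item For $1\le j\le2r_1+1$, compute
\[
\wh m_j=d^{-j}\sum_{i_0,\dots,i_j\text{ distinct}}A_{i_0i_1}\cdots A_{i_{j-1}i_j}\,\bar y_{i_0}\bar y_{i_j}^\top .
\]
\item Let $\wh B$ minimize $\max_jd^{j/2}\|m_j(B)-\wh m_j\|$ over $\mathcal B$. Let $\wh K$ be an orthonormal basis of $\ker Q(\wh B)$.
\item Return $\wh M=\sv(\bar Y\wh K,r_M)$ and $\wh R^{(2)}=\sv(\MP_{\MC(\wh M)^\perp}\bar Y,r_2)$.
\end{enumerate}
\end{alg}

For bounded $d$ and fixed ranks, Step 2 involves $O(n)$ paths in expectation, and the dimension of Step 3 does not depend on $n$.

\section{Estimation Error and Minimax Rates}

We begin with general network noise.

\begin{asmp}\label{as:1}
(a) The separation is at least $\delta>0$, $\sigma_{s_1}(P)\ge\lambda$, $\sigma_{s_2}(W)\ge\sigma$, $n\ge r^3$ and $p\ge2s_2$.
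(b) The entries of $E^A$ have variance at most $\rho$.
(c) The entries of $E^X$ have variance $\tau^2>0$ and sub-Gaussian norm at most $\beta\tau$.
\end{asmp}

Define
\[
\ep_1=\frac{\sqrt{n\rho}}\lambda,\qquad \ep_2=\frac{\tau\sqrt{n(\sigma^2+p\tau^2)}}{\sigma^2},\qquad \ep=\ep_1\vee\ep_2 .
\]
When $\|E^A\|$ is of order $\sqrt{n\rho}$, the quantity $\sqrt{s_k}\,\ep_k$ corresponds to $\ep^{(k)}$ in \cite[Theorem 3.1]{JYGA}. We use the term $p\tau^2$ from the proof of that theorem, where its statement has $p$.

\begin{thm}\label{thm:gen}
There are $c_0\in(0,1)$ and $C$, depending only on $\beta$, such that under Assumption~\ref{as:1} with $\ep\le c_0$, Algorithm~\ref{alg:1} satisfies, for $k=1,2$,
\[
\E\dist(\wh M^{(k)},M)+\E\dist(\wh R^{(k)},R^{(k)})\le C\Big(\sqrt{s_k}\,\ep_k+\frac{r\ep}{\sqrt{n\delta}}+\frac{r\ep^2}{\delta\sqrt n}+\sqrt r\,\pi\Big),
\]
where $\pi=\PP(\max_a\|\wt A_{aa}-P_{aa}\|>\lambda/100)+re^{-1/(32\mu)}$.
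\end{thm}

The remainder $\pi$ only asks for a pilot estimate of constant accuracy. If $\wt A_{aa}=A_{aa}$ and $\|E^A\|$ is subexponential with parameter $\kappa$, as in \cite{JYGA}, its first part is at most $Ce^{-c\lambda/\kappa}$. Since $k$ can be chosen, the leading term for $M$ is that of the stronger dataset.

We now turn to Bernoulli networks, with no restriction on their density.

\begin{asmp}\label{as:2}
The edges $A_{ij}$, $i\le j$, are Bernoulli with $P_{ij}\le d/n$, where $0<d\le n$. Assumption~\ref{as:1} holds with $\rho=d/n$ and $\lambda=\gamma d$, so that $\ep_1=1/(\gamma\sqrt d)$. The leverage satisfies $\mu\le1/(32\log n)$.
\end{asmp}

The rows of $V^{(1)}$ automatically have squared norm at most $1/(\gamma^2n)$, so for large $n$ the leverage condition restricts only the covariates. Let $\mathfrak R(M)=\inf_{\wh M}\sup_{P,W}\E\dist(\wh M,M)$, where $E^X$ is Gaussian and the supremum is over all $(P,W)$ with the given ranks that satisfy Assumption~\ref{as:2}. Define $\mathfrak R(R^{(k)})$ in the same way. The following is our main result.

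\begin{thm}\label{thm:main}
Fix $r_M,r_1,r_2\ge1$. There are $\gamma_0,\delta_0,n_0$ depending only on the ranks, and an absolute $c_0>0$, such that the following holds. Let $\gamma\le\gamma_0$, $\delta\le\delta_0$, $n\ge n_0$, $p\ge2s_2$ and $\ep_2\le c_0$. For any $0<d\le n$, set
\[
\psi=\frac{\ep}{\sqrt{n\delta}}+\frac{\ep^2}{\delta\sqrt n}+\frac1{\delta\sqrt{nd^{\,r_1+1}}}.
\]
Then, with implied constants depending only on the ranks and $\gamma$,
\begin{align*}
&\text{Joint components:}&\mathfrak R(M)&\asymp\min\{1,\ (\ep_1\wedge\ep_2)+\psi\},\\
&\text{Individual components:}&\mathfrak R(R^{(k)})&\asymp\min\{1,\ \ep_k+\psi\},\qquad k=1,2.
\end{align*}
The upper bounds hold for all $\gamma,\delta\in(0,1]$. They also hold for sub-Gaussian $E^X$, with $c_0$ and the implied constants then depending on $\beta$.
\end{thm}

The rates are attained by Algorithm~\ref{alg:1} with degree trimming if $\ep_1\le c_0$, and by Algorithm~\ref{alg:2} otherwise. In the second case the risk for $R^{(1)}$ is of constant order, so any estimator attains it.

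For fixed $\delta$, we have $\psi=O(n^{-1/2})$ when $d\ge1$ and $\psi\asymp(nd^{r_1+1})^{-1/2}$ when $d\le1$. This gives the exact conditions for consistency.

\begin{cor}
In Theorem~\ref{thm:main}, fix $\gamma$ and $\delta$ and let $n\to\infty$. Uniformly consistent estimation is possible
\begin{itemize}
\item for $M$ if and only if $\ep_1\wedge\ep_2\to0$ and $nd^{r_1+1}\to\infty$;
\item for $R^{(1)}$ if and only if $d\to\infty$;
\item for $R^{(2)}$ if and only if $\ep_2\to0$ and $nd^{r_1+1}\to\infty$.
\end{itemize}
\end{cor}

The quantity $nd^{r_1+1}$ is the order of the expected number of paths with $r_1+1$ edges. For example, if $r_1=1$ and $\ep_2\to0$, then $M$ can be recovered once the whole network has many more than $\sqrt n$ edges. In the other direction, if $d\to\infty$, a bounded number of covariates with $\ep_2\le c_0$ suffices.

\section{Discussion}

A network can identify the joint structure long before its own eigenvectors become estimable, and each additional individual direction lengthens the required paths by one edge.

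Our results have several limits. They concern new estimators, and they add to the assumptions of \cite{JYGA} an entrywise variance bound, a leverage condition, and the dimension conditions in Assumption~\ref{as:1}. Attaining the minimax rate uses $d$, $\gamma$, $\delta$ and the knowledge of which dataset is stronger. We do not claim sharp dependence on growing ranks, and we do not determine the rate when $\ep_2>c_0$.

\appendix
\section{Proofs of main results}

Let $\Pi$ be the projection onto the $r$-dimensional space $\MC(P)+\MC(W)$. For orthonormal $U,V$ of equal size and $x=\|(I-VV^\top)U\|_F$, recall that $x\le\dist(U,V)\le\sqrt2x=\|UU^\top-VV^\top\|_F$. If $B$ has rank $q$, then
\begin{equation}\label{eq:svd}
\dist(\sv(\wh B,q),\sv(B,q))\le2\sqrt2\,\|\wh B-B\|_F/\sigma_q(B),
\end{equation}
because $\wh U=\sv(\wh B,q)$ satisfies $\|(I-\wh U\wh U^\top)B\|_F\le2\|\wh B-B\|_F$ by the Eckart--Young theorem.

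\subsection{Cross-fitted embeddings}

In this subsection and the next, constants depend only on $\beta$. Put $\nu=r/\sqrt n\le1$, $\pi_1=\pi$ and $\pi_2=re^{-1/(32\mu)}$.

\begin{lem}\label{lem:emb}
Let Assumption~\ref{as:1} hold. For each $k$ with $\ep_k\le c_0$, there are an event $\ME_k$ and a matrix $T_k$, determined by the partition and dataset $k$, such that $\PP(\ME_k^c)\le C(\pi_k+\nu^2\ep_k^2)$ and $\|T_k\|+\|T_k^{-1}\|\le C$ on $\ME_k$. The error $Z^{(k)}=Y^{(k)}-V^{(k)}T_k$ satisfies
\[
\E[\|Z^{(k)}\|_F^2;\ME_k]\le Cs_k\ep_k^2,\qquad \E[\|\Pi Z^{(k)}\|_F^2;\ME_k]\le C\nu^2\ep_k^2 .
\]
If $\ep_k,\ep_l\le c_0$, where possibly $k=l$, then
\[
\E[\|\wh\Gamma_{kl}-Y^{(k)\top}\Pi Y^{(l)}\|_F;\ME_k\cap\ME_l]\le C\nu\ep_k\ep_l .
\]
\end{lem}

\begin{proof}
We drop the index $k$ when it is clear. We use two standard inequalities. First, if independent positive semidefinite $s\times s$ matrices of norm at most $\mu$ have a sum with mean $mI$, then the sum dominates $mI/2$ except with probability $se^{-m/(8\mu)}$ \cite[Theorem 1.1]{Tropp}. Second, if $B\in\R^{m\times q}$ has independent, centered, isotropic rows of sub-Gaussian norm $O(\beta)$, then \cite[Theorem 4.6.1]{Ver}
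\begin{equation}\label{eq:cov}
\PP\big\{\|B^\top B-mI\|>C(\sqrt{m(q+u)}+q+u)\big\}\le2e^{-u},\qquad u\ge0.
\end{equation}
By the first, $\sigma_s(V_a)\ge1/3$ for all $a$, except with probability $4\pi_2$.

\emph{Step 1: network pilots.} Write $P=V\Lambda V^\top$. Call block $b$ good if $\sigma_s(V_b)\ge1/3$ and $\|\wt A_{bb}-P_{bb}\|\le\lambda/100$. Then $\sigma_s(P_{bb})\ge\lambda/9$, and the eigenvector equation gives
\[
\|\MP_{\MC(V_b)^\perp}G_b\|\le\frac{1/100}{1/9-1/100}<\frac1{10}.
\]
Thus $\sigma_s(V_b^\top G_b)\ge1/4$. The matrix $\bar G_b=G_b(\Lambda V_b^\top G_b)^{-1}$ satisfies $P_{ab}\bar G_b=V_a$ and $\rho\|\bar G_b\|^2\le16\ep_1^2/n$. Set $\bar G_b=0$ if the block is not good.

\emph{Step 2: covariate pilots.} Write $E=E^X$ and $U=\sv(W^\top,s)$. Then
\[
X_bX_b^\top=X_bUU^\top X_b^\top+p\tau^2I+\Delta_b,\qquad \Delta_b=E_b(I-UU^\top)E_b^\top-p\tau^2I.
\]
Call block $b$ good if $\sigma_s(V_b)\ge1/3$, $\|E_bU\|\le\sigma/12$ and $\|\Delta_b\|\le\sigma^2/64$. By \eqref{eq:cov}, except with probability $4e^{-n}\le4\pi_2$,
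\[
\|E_bU\|\le C\tau\sqrt n\le C\ep_2\sigma,\qquad \|\Delta_b\|\le C\tau^2(\sqrt{np}+n)\le C\ep_2\sigma^2 .
\]
These imply the last two conditions when $c_0$ is small.

On a good block $\sigma_s(X_bU)\ge\sigma/4$. By Weyl's inequality, every unit $g\in\MC(\sv(X_b,s))$ then has $\|U^\top X_b^\top g\|^2\ge\sigma^2/32$, while $\|(I-UU^\top)X_b^\top g\|^2\le p\tau^2+\sigma^2/64$. Every vector in $\MC(H_b)$ is a multiple of some $X_b^\top g$, so $\sigma_s^2(U^\top H_b)\ge c\sigma^2/(\sigma^2+p\tau^2)$. Hence $\bar H_b=H_b(V^\top WH_b)^{-1}$ satisfies $W_a\bar H_b=V_a$ and $\tau^2\|\bar H_b\|^2\le C\ep_2^2/n$. Set $\bar H_b=0$ if the block is not good.

\emph{Step 3: the variance estimate.} By Eckart--Young, and since projections decrease singular values,
\[
\|(I-VV^\top)E\|_F^2-s\|E\|^2\le\sum_{j>s}\sigma_j^2(X)\le\|E(I-UU^\top)\|_F^2 .
\]
The two squared Frobenius norms have means $(n-s)p\tau^2$ and $n(p-s)\tau^2$, and variances at most $Cnp\tau^4$. Also $\|E\|^2\le n\tau^2+\|E^\top E-n\tau^2I\|$, and by \eqref{eq:cov} the last term has $L^2$ norm at most $C\tau^2(\sqrt{np}+p)$. Since $p\ge2s$,
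\begin{equation}\label{eq:tau}
\|\wh\tau^2-\tau^2\|_{L^2}\le C\tau^2(s/\sqrt{np}+s/n)\le C\tau^2\sqrt{s/n}.
\end{equation}

\emph{Step 4: noise blocks.} For $b\ne a$, let $N^{(1)}_{ab}=E^A_{ab}\bar G_b$ and $N^{(2)}_{ab}=E^X_a\bar H_b$. Fix $a$, and condition on the partition, the diagonal blocks of $A$, and the rows of $X$ outside $S_a$. The rows of these matrices are then independent across nodes and centered, with covariance at most $C\ep_k^2I/n$. Therefore
\begin{equation}\label{eq:lin}
\E\|N^{(k)}_{ab}\|_F^2\le Cs_k\ep_k^2,\qquad \E\|O^\top N^{(k)}_{ab}\|_F^2\le C\nu^2\ep_k^2
\end{equation}
for any $O$ fixed by the conditioning, with $\|O\|\le1$ and at most $r$ columns. Next let
\[
D^{kl}_{abb'}=N_{ab}^{(k)\top}N^{(l)}_{ab'}-1_{\{k=l=2\}}|S_a|\wh\tau^2\bar H_b^\top\bar H_{b'},
\]
where we require $b\ne b'$ if $k=l=1$. With $\tau$ in place of $\wh\tau$, each entry is a sum of at most $n$ conditionally independent centered terms of variance at most $C\ep_k^2\ep_l^2/n^2$. This uses sub-Gaussian fourth moments if $k=l=2$, and independence of the two factors otherwise. Together with \eqref{eq:tau}, it gives
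\begin{equation}\label{eq:quad}
\E\|D^{kl}_{abb'}\|_F^2\le C\nu^2\ep_k^2\ep_l^2 .
\end{equation}

\emph{Step 5: alignment.} Let $\ME_1$ be the event that all network blocks are good and $\|G_0^\top N_{0b}\|\le1/8$ for $b=1,2,3$. On it, $L^{(1)}_b=\bar G_b\Theta_b$ with $\Theta_b=(G_0^\top V_0+G_0^\top N_{0b})^{-1}$. Take $T_1=(G_0^\top V_0)^{-1}$. Then $\|\Theta_b\|\le8$ and $\|\Theta_b-T_1\|_F\le32\|G_0^\top N_{0b}\|_F$.

For the covariates and $b=1,2$, put
\[
\bar\Omega_b=\bar H_1^\top\Omega_0\bar H_b=V_0^\top V_0+V_0^\top N_{0b}+N_{01}^\top V_0+D^{22}_{01b},
\]
where the second equality holds on good blocks. Let $\ME_2$ be the event that all covariate blocks are good and $\|\bar\Omega_b-V_0^\top V_0\|\le1/18$ for both $b$. On it, $L^{(2)}_b=\bar H_b\Theta_b$ with $\Theta_1^\top\bar\Omega_b\Theta_b=I$. Thus $T_2=\Theta_1$ and its inverse are bounded, and $\Theta_2-T_2=\bar\Omega_2^{-1}(\bar\Omega_1-\bar\Omega_2)T_2$.

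For both datasets, \eqref{eq:lin}, \eqref{eq:quad} and Markov's inequality give the bound on $\PP(\ME_k^c)$, and
\begin{equation}\label{eq:align}
\E[\|\Theta_b-T_k\|_F^2;\ME_k]\le C\nu^2\ep_k^2 .
\end{equation}

\emph{Step 6: conclusion.} On $\ME_k$, each block $A_{ab}L_b^{(1)}$ or $X_aL_b^{(2)}$ equals $V_aT_k+Z^{(k)}_{ab}$, where
\[
Z^{(k)}_{ab}=V_a(\Theta_b-T_k)+N_{ab}\Theta_b .
\]
The bounds on $Z^{(k)}$ follow from \eqref{eq:lin} and \eqref{eq:align}, taking for $O$ a row block of an orthonormal basis of the range of $\Pi$.

Since $\Pi V^{(k)}=V^{(k)}$, the terms of order zero and one in $Z$ cancel in $\wh\Gamma_{kl}-Y^{(k)\top}\Pi Y^{(l)}$. What remains is $-Z^{(k)\top}\Pi Z^{(l)}$ plus a sum over $a$ of terms
\[
Z_{ab}^{(k)\top}Z^{(l)}_{ab'}-1_{\{k=l=2\}}|S_a|\wh\tau^2L_b^{(2)\top}L_{b'}^{(2)},
\]
averaged over at most two pairs $(b,b')$, with $b\ne b'$ if $k=l=1$. On expanding, the product of the noise blocks and the correction combine into $\Theta_b^\top D^{kl}_{abb'}\Theta_{b'}$, which is controlled by \eqref{eq:quad}. Every other term is at most a constant times a product of two factors with $L^2$ norms $O(\nu\ep_k)$ and $O(\nu\ep_l)$, by \eqref{eq:lin} and \eqref{eq:align}. The Cauchy--Schwarz inequality finishes the proof.
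\end{proof}

\subsection{Error rate of the cross-fitted method}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Work on $\ME_1\cap\ME_2$. Let $F_k=V^{(k)}T_k$, $F=(F_1,-F_2)$ and $\Delta=\Pi(Z^{(1)},-Z^{(2)})$, and write
\[
\wh\Gamma=(F+\Delta)^\top(F+\Delta)+\Delta'.
\]
By Lemma~\ref{lem:emb}, the expectations of $\|\Delta\|_F$ and $\|\Delta'\|_F$ on this event are $O(\nu\ep)$ and $O(\nu\ep^2)$.

The nonzero singular values of $(V^{(1)},-V^{(2)})$ are at least $\sqrt\delta$, so those of $F$ are at least $c\sqrt\delta$. Let $K$, with blocks $K_1,K_2$, be an orthonormal basis of the $r_M$-dimensional kernel of $F$. Put $x=\|(I-KK^\top)\wh K\|_F$. The inequality $\tr(\wh K^\top\wh\Gamma\wh K)\le\tr(K^\top\wh\Gamma K)$ gives
\[
\|(F+\Delta)\wh K\|_F^2\le\|\Delta\|_F^2+\sqrt2\,x\|\Delta'\|_F.
\]
Hence $c\delta x^2\le\|F\wh K\|_F^2\le4\|\Delta\|_F^2+2\sqrt2\,x\|\Delta'\|_F$, and so
\[
x\le C\big(\|\Delta\|_F/\sqrt\delta+\|\Delta'\|_F/\delta\big).
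\]

Rotate $K$ so that $\|\wh K-K\|_F\le\sqrt2x$. The matrix $F_1K_1=F_2K_2$ spans $\mathcal M$. Its singular values are at least $c$, because $\max_k\|K_ky\|\ge\|y\|/\sqrt2$ for every $y$. By \eqref{eq:svd},
\[
\dist(\wh M^{(k)},M)\le C\|Y^{(k)}\wh K_k-F_kK_k\|_F\le C(\|Z^{(k)}\|_F+x).
\]
Applying \eqref{eq:svd} with $B=\MP_{\mathcal M^\perp}F_k=(0,R^{(k)})T_k$ gives the same bound for $\wh R^{(k)}$. The complement of $\ME_1\cap\ME_2$ contributes at most $C\sqrt r(\pi+\nu^2\ep^2)$. Since $\sqrt r\,\nu\le1$, the theorem follows.
\end{proof}

\subsection{Moment stability and path counts}

From now on constants may also depend on the ranks and $\gamma$.

\begin{lem}\label{lem:stab}
For $B,B'\in\mathcal B$, let $Q=Q(B)$, $Q'=Q(B')$ and $D_j=m_j(B)-m_j(B')$. Then
\[
\delta^2\|\MP_{\ker Q}-\MP_{\ker Q'}\|^2\le C\omega,\qquad \omega=\sum_{i,j\ge1,\ i+j\le2r_1+2}\|D_i\|\,\|D_j\| .
\]
\end{lem}

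\begin{proof}
Let $\wedge^2S$ be the matrix of $2\times2$ minors of $S$. It is multiplicative in $S$, and $\|\wedge^2S\|=\sigma_1(S)\sigma_2(S)$. Every minor of $S+\sum_ay_av_av_a^\top$ is affine in each scalar $y_a$ separately, because $y_a$ multiplies a matrix of rank at most one.

\emph{Step 1: from kernels to minors.} Put $\Delta=Q-Q'$. Its quadratic form is nonpositive on $\ker Q$ and nonnegative on $\ker Q'$. Its extreme eigenvalues are therefore $\lambda_+\ge0$ and $-\lambda_-\le0$. By symmetry, assume $\lambda_+\ge\lambda_-$. Since $(\lambda_+I-\Delta)(\Delta+\lambda_-I)\succeq0$, every unit $x\in\ker Q$ satisfies
\[
\|Q'x\|^2=\|\Delta x\|^2\le(\lambda_+-\lambda_-)x^\top\Delta x+\lambda_+\lambda_-\le\|\wedge^2\Delta\|.
\]
The nonzero eigenvalues of $Q'$ are at least $\delta$, and the two kernels have equal dimension. It thus suffices to prove that $\|\wedge^2\Delta\|\le C\omega$.

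\emph{Step 2: a polynomial of degree $2r_1+2$.} Let $g(z)=J^\top(I-zB)^{-1}J$, and define $\wt g$ from $B'$ in the same way. Then $g-\wt g=\sum_{j\ge1}D_jz^j$ for $|z|<1$. Split $B$ into blocks of sizes $s_2$ and $r_1$. The Schur complement formula gives
\[
g(z)^{-1}=I-zB_{11}-z^2B_{12}(I-zB_{22})^{-1}B_{21}.
\]
In particular, $g$, $\wt g$ and their inverses are analytic and bounded by $C$ on $|z|\le1/2$. Let $\theta_1,\dots,\theta_{2r_1}\in[-1,1]$ list the eigenvalues of $B_{22}$ and $B'_{22}$. For suitable vectors $v_a$,
\[
h(z):=\wt g^{-1}-g^{-1}=z\Big(D_1+\sum_{a=1}^{2r_1}\pm\frac z{1-z\theta_a}v_av_a^\top\Big).
\]
By the affine property, $\Psi(z)=\prod_a(1-z\theta_a)\wedge^2h(z)$ is a polynomial of degree at most $2r_1+2$. On the other hand, $h=g^{-1}(g-\wt g)\wt g^{-1}$, so
\[
\Psi=\prod_a(1-z\theta_a)\cdot\wedge^2g^{-1}\cdot\wedge^2(g-\wt g)\cdot\wedge^2\wt g^{-1}.
\]
Up to order $2r_1+2$, the Taylor coefficients of $\wedge^2(g-\wt g)$ are at most $C\omega$. Those of the other factors are at most $C$, by Cauchy's estimate. Hence all coefficients of $\Psi$ are at most $C\omega$. Solving the last identity for $\wedge^2(g-\wt g)$ gives $\|\wedge^2(g-\wt g)\|\le C\omega$ on $|z|=1/2$.

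\emph{Step 3: the value at infinity.} Diagonalizing $B$ and $B'$ and using the affine property again shows that
\[
\Phi(z)=\det(I-zB)\det(I-zB')\wedge^2(g(z)-\wt g(z))
\]
is a polynomial. As $|z|\to\infty$, we have $g(z)\to Q$ and $\wt g(z)\to Q'$. Thus the coefficient of $z^{2s_1}$ in $\Phi$ is $\wedge^2\Delta$ times the product of the nonzero eigenvalues of $B$ and $B'$. This product has modulus at least $\gamma^{2s_1}$. By Step 2 and Cauchy's estimate on $|z|=1/2$, the coefficient is at most $C\omega$.
\end{proof}

\begin{lem}\label{lem:path}
Let $A$ be Bernoulli with $P_{ij}\le\rho=d/n$. For deterministic unit vectors $x,y$ and $j\ge1$,
\[
\Big\|d^{-j}\sum_{i_0,\dots,i_j\ \mathrm{distinct}}x_{i_0}A_{i_0i_1}\cdots A_{i_{j-1}i_j}y_{i_j}-x^\top(P/d)^jy\Big\|_{L^2}\le C_j\frac{1\vee d^{-j/2}}{\sqrt n}.
\]
\end{lem}

\begin{proof}
The bias comes from sequences with a repeated index. For a given pair of equal positions, the sum of $|x_{i_0}y_{i_j}|$ is at most $n^{j-1}$, since $\|x\|_1\|y\|_1\le n$ and $\sum_i|x_iy_i|\le1$. So the bias is at most $C_j/n$.

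For the fluctuation, expand $A=P+E^A$. Fix $l\ge1$ edge positions that carry $E^A$. They touch $v\ge l+1$ vertex positions. Give position $0$ the weight vector $\sqrt n|x|$, position $j$ the vector $\sqrt n|y|$, and all other positions the all-ones vector. Each has sum and sum of squares at most $n$.

After summing over the untouched positions, the coefficient of an assignment to the touched positions is at most $\rho^{j-l}n^{j-v}$ times the product of their weights. Noise monomials with different edge sets are orthogonal, and each edge set comes from at most $v!$ assignments. The second moment of this part is therefore at most
\[
d^{-2j}\,v!\,\rho^l(\rho^{j-l}n^{j-v})^2n^v=v!\,d^{-l}n^{l-v}\le v!\,d^{-l}/n .
\]
Sum the $L^2$ norms over the $2^j-1$ choices of edge positions.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:main}}

\emph{The case $\ep_1\le c_0$.} Here $d\ge1$. Form $\wt A_{aa}$ by deleting the loops of $A_{aa}$ and then all edges at nodes of degree above $20d$. We use \cite[Theorem 2.1]{LLV}, which states the following. For a graph on $n$ nodes with independent edges and $d_*=n\max p_{ij}$, with probability at least $1-1/n$, reducing the edges at any $10n/d_*$ or fewer nodes gives a matrix within $C(\sqrt{d_*}+\sqrt{d'})$ of the original mean in spectral norm. Here $d'$ is the new maximum degree and $C$ is absolute.

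Let $m=\lceil10n/d\rceil$. If $m$ nodes have degree above $20d$, at least $10dm$ edges touch them. Chernoff's bound and a union bound give this probability at most $\binom nm(e/10)^{10dm}\le e^{-9dm}\le1/n$. Apply the cited theorem to each block, padded with isolated nodes, and note that the diagonal of $P$ has norm at most one. With probability $1-O(1/n)$,
\[
\max_a\|\wt A_{aa}-P_{aa}\|\le C\sqrt d=C\ep_1\lambda\le\lambda/100,
\]
where $C$ is absolute and $c_0$ is small. By the leverage condition, $\pi\le C/n\le C\ep_1/\sqrt{n\delta}$. Theorem~\ref{thm:gen} now gives all three bounds, using for $M$ the index $k$ with the smaller $\ep_k$.

\emph{The case $\ep_1>c_0$.} Now $d\le C$ and $\ep_2\le\ep_1$, and the bound for $R^{(1)}$ is trivial. Put
\[
\eta_0=\|\Pi Z^{(2)}\|_F+\|\wh\Gamma_{22}-Y^{(2)\top}\Pi Y^{(2)}\|_F,\qquad \ME=\ME_2\cap\{\eta_0\le c\}.
\]
By Lemma~\ref{lem:emb}, both $\E[\eta_0;\ME]$ and $\PP(\ME^c)$ are $O(n^{-1/2})$. On $\ME$ we have $\|\wh\Gamma_{22}-T_2^\top T_2\|\le C\eta_0$. For small $c$, the orthonormal matrix $\bar V=V^{(2)}T_2(T_2^\top T_2)^{-1/2}$ therefore satisfies
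\[
\|\Pi\bar Y-\bar V\|_F\le C\eta_0,\qquad\|\bar Y-\bar V\|_F\le C(\eta_0+\|Z^{(2)}\|_F).
\]
Extend $\bar V$ to an orthonormal basis of the range of $\Pi$, and let $B$ represent $P/d$ in this basis. Then
\[
m_j(B)=\bar V^\top(P/d)^j\bar V,\qquad Q(B)=\bar V^\top\MP_{\MC(P)^\perp}\bar V .
\]
The $r_2$ nonzero eigenvalues of $Q(B)$ are at least $1-(1-\delta)^2\ge\delta$, and $\|P\|\le d$. So $B\in\mathcal B$, and $\bar V$ maps $\ker Q(B)$ onto $\mathcal M$.

Since $P=\Pi P\Pi$, we have $\|\bar Y^\top(P/d)^j\bar Y-m_j(B)\|\le C\eta_0$. The pair $(\bar Y,\ME)$ is independent of $A$, and $\E[\|\bar Y\|_F^2;\ME]\le C$. Applying Lemma~\ref{lem:path} conditionally gives
\[
\E[\eta;\ME]\le C/\sqrt n,\qquad \eta=\max_{j\le2r_1+1}d^{j/2}\|\wh m_j-m_j(B)\|.
\]
By the choice of $\wh B$, $\|m_j(\wh B)-m_j(B)\|\le2\eta d^{-j/2}$. In Lemma~\ref{lem:stab} we thus have $\omega\le C\eta^2d^{-(r_1+1)}$, so
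\[
\|\MP_{\ker Q(\wh B)}-\MP_{\ker Q(B)}\|\le C\eta\,\delta^{-1}d^{-(r_1+1)/2}.
\]
Two applications of \eqref{eq:svd}, as in the proof of Theorem~\ref{thm:gen}, bound the expected errors of $\wh M$ and $\wh R^{(2)}$ by
\[
C\big\{\ep_2+n^{-1/2}+\delta^{-1}(nd^{r_1+1})^{-1/2}\big\}.
\]
The last term absorbs the middle one because $d\le C$. \qed

\subsection{Lower bounds in Theorem~\ref{thm:main}}

\paragraph{Setup.} Rescale so that $\tau=1$, and let $C_0$ be a large constant depending only on the ranks. Call $F\in\R^{n\times s_k}$ \emph{regular} if its singular values lie in $[1/C_0,C_0]$, its entries have modulus at most $C_0/\sqrt n$, and its first column has entries in $[0.9/\sqrt n,1.1/\sqrt n]$. Given regular $F_1,F_2$, set
\[
P=dF_1\Lambda F_1^\top,\qquad \Lambda=\operatorname{diag}(\tfrac12,\alpha,\dots,\alpha),\qquad \alpha=\frac1{8rC_0^2},\qquad W=F_2\Xi,
\]
where $\Xi\in\R^{s_2\times p}$ has independent $N(0,\ell)$ entries and $\ell=C\sigma^2/p$.

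The entry bounds alone give $\rho/4\le P_{ij}\le3\rho/4$. Also $\sigma_{s_1}(P)\ge\gamma_0d$ with $\gamma_0=\alpha/C_0^2$, and $\mu=O(1/n)$. Since $\E\tr(\Xi\Xi^\top)^{-1}=s_2/\{\ell(p-s_2-1)\}\le4s_2/(\ell p)$, a large constant in $\ell$ ensures that $\sigma_{s_2}(W)\ge\sigma$ with probability at least $0.99$.

After averaging over $\Xi$, the columns of $X$ are independent $N(0,\Sigma)$ with $\Sigma=I+\ell F_2F_2^\top$. The Fisher informations of the two datasets in a direction $\dot F$ are
\[
\sum_{i\le j}\frac{\dot P_{ij}^2}{P_{ij}(1-P_{ij})}\le Cnd\|\dot F\|_F^2,\qquad
\frac p2\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2\le\frac{Cp\ell^2}{1+\ell}\|\dot F\|_F^2 .
\]
The second uses $\|\Sigma^{-1/2}F_2\|^2\le C/(1+\ell)$. As $p\ell^2/(1+\ell)\asymp n/\ep_2^2$, both have the form $\mathcal I_k\|\dot F\|_F^2$ with $\mathcal I_k\asymp n/\ep_k^2$. By Cauchy--Schwarz, the density $f$ of dataset $k$ satisfies
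\begin{equation}\label{eq:fisher}
\int|\dot f|\le\sqrt{\mathcal I_k}\,\|\dot F\|_F .
\end{equation}

In Steps 2 and 3 we use the following reduction. Suppose that two priors each put mass at least $0.98$ on a set of admissible parameters, that targets from the two sets are at least $\Delta$ apart, and that the two laws of the data are within $1/2$ in total variation. The minimum-distance test errs with probability at least $1/4$ under one of the priors, so the minimax risk is at least $c\Delta$.

Let $u_1=n^{-1/2}\mathbf 1$. Choose orthonormal $u_2,\dots,u_r\perp u_1$ supported on the last $\lceil n/2\rceil$ nodes, with entries $O(n^{-1/2})$. For $i\le n'=\lfloor n/4\rfloor$ let $b_i=(e_{2i-1}-e_{2i})/\sqrt2$, and put
\[
\zeta=\frac t{\sqrt{n'}}\sum_{i\le n'}z_ib_i,\qquad z\in[-1,1]^{n'},\quad 0<t\le1/20.
\]
Then $\zeta$ is orthogonal to every $u_j$, and all matrices $F_k$ in Steps 1 and 2 are regular.

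\paragraph{Step 1: the terms $\ep_1\wedge\ep_2$ and $\ep_k$.} Split $(u_1,\dots,u_r)$ into $(M,R^{(1)},R^{(2)})$ and let $F_k=(M,R^{(k)})$. Replace $u_1$ by $u_1+\zeta$ in both matrices, with $z$ uniform on $\{\pm1\}^{n'}$. Sign vectors at Hamming distance $h$ give joint components at distance at least $t\sqrt{h/n'}$.

By \eqref{eq:fisher}, flipping one sign changes the law by at most $Ct/(\ep_1\wedge\ep_2)$ in total variation. This is at most $0.1$ for $t=c(1\wedge\ep_1\wedge\ep_2)$. As in Assouad's lemma, any estimate of $z$ then makes at least $0.45n'$ errors on average. It therefore makes at least $n'/4$ errors with probability at least $1/4$. Decoding an estimator to the nearest target, and discarding the inadmissible event of probability $0.01$, gives $\mathfrak R(M)\ge ct$.

Adding $\zeta$ instead to a column of $R^{(k)}$ changes only dataset $k$. The same argument gives $\mathfrak R(R^{(k)})\ge c(1\wedge\ep_k)$.

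It remains to prove the lower bound $c(1\wedge\psi)$. Let $d_1$ be a small constant, fixed in Step 3. For $d\ge d_1$ the first two terms of $\psi$ dominate up to a constant, and for $d<d_1$ the third does. For $\phi\in[0,1]$ put
\[
U=(u_1,u_2),\qquad w=(\cos\phi,\sin\phi)^\top,\qquad v=(-\sin\phi,\cos\phi)^\top .
\]
Let $M_0,R_0^{(1)},R_0^{(2)}$ be disjoint sets of $r_M-1$, $r_1-1$ and $r_2-1$ of the other vectors $u_j$.

\paragraph{Step 2: the case $d\ge d_1$.} Choose $k$ with $\ep_k=\ep$, and let $l$ be the other index. Note that $\mathcal I_k\ge c$. Take $t=5\sqrt\delta$, let the $z_i$ be independent and uniform on $[-1,1]$, and set
\[
F_k=(U+\zeta w^\top,M_0,R_0^{(k)}),\qquad F_l=(U,M_0,R_0^{(l)}).
\]
Then
\[
\mathcal M=\MC(Uv,M_0),\qquad \mathcal R^{(k)}=\MC(Uw+\zeta,R_0^{(k)}),\qquad \mathcal R^{(l)}=\MC(Uw,R_0^{(l)}).
\]
The separation is $1-(1+\|\zeta\|^2)^{-1/2}\ge\|\zeta\|^2/4$, which exceeds $\delta$ with probability at least $0.99$ for large $n$. Applying the projections to $u_2$ shows that each of the three targets moves by at least $c\phi$ between angles $0$ and $\phi$, whatever the two values of $\zeta$.

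Only dataset $k$ depends on $(\phi,z)$. Let $\bar f=\E_zf$ be its mixture density. We claim that
\begin{equation}\label{eq:mix}
\int|\partial_\phi\bar f|\le C\min\{\sqrt{n\delta}/\ep,\ \delta\sqrt n/\ep^2\}.
\end{equation}
Given this, the reduction applies with $\phi=c(1\wedge\psi)$ and completes the step.

The first bound is \eqref{eq:fisher}, as $\|\partial_\phi F_k\|_F\le t$. For the second, pad $w$ and $v$ with zeros to length $s_k$. Let $\partial_i,\partial_i'$ denote derivatives in $F_k$ along $b_iw^\top$ and $b_iv^\top$. Integration by parts gives $\E[z_ig(z_i)]=\E[a_ig'(z_i)]$ with $a_i=(1-z_i^2)/2$. Therefore
\[
\partial_\phi\bar f=\frac t{\sqrt{n'}}\E_z\sum_iz_i\partial_i'f=\frac{t^2}{n'}\E_z\sum_ia_i\partial_i\partial_i'f .
\]
Fix $z$ and factor $f=\prod_of_o$ over the independent observations, which are edges or columns. Let $\chi_o,\chi_o'$ be the score vectors with entries $\partial_if_o/f_o$ and $\partial_i'f_o/f_o$, and let $D=\operatorname{diag}(a_i)$. Then
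\[
\frac1f\sum_ia_i\partial_i\partial_i'f=\sum_{o\ne o'}\chi_o^\top D\chi'_{o'}+\sum_oh_o,\qquad h_o=\frac1{f_o}\sum_ia_i\partial_i\partial_i'f_o .
\]
In the first sum, terms with different unordered pairs $\{o,o'\}$ are orthogonal. Its second moment is thus at most $2\tr(DSDS')$, where $S=\sum_o\E\chi_o\chi_o^\top$ and $S'$ is defined likewise. Both are Fisher information matrices for orthonormal directions, so their norms are at most $\mathcal I_k$. This gives the bound $2n'\mathcal I_k^2$.

The $h_o$ are independent and centered. For the network, $f_o$ is affine in $P_o$, and the matrix
\[
\sum_ia_i\partial_i\partial_i'P=2d(w^\top\Lambda v)\sum_ia_ib_ib_i^\top
\]
has squared Frobenius norm at most $Cd^2n'$. Hence $\sum_o\E h_o^2\le Cd^2n'/\rho\le Cn'\mathcal I_1$. For a covariate column $x=F_2\xi+e$, differentiating the density conditional on $\xi$ gives
\[
h_o=\E\Big[(w^\top\xi)(v^\top\xi)\sum_ia_i\{(b_i^\top e)^2-1\}\ \Big|\ x\Big],
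\]
so $\sum_o\E h_o^2\le2n'p\ell^2$. Here $p\ell^2\le C\mathcal I_2$ if $\ell\le1$, and $p\ell^2\le(p\ell)^2\le C\mathcal I_2^2$ otherwise.

Since $\mathcal I_k\ge c$, the total second moment is at most $Cn'\mathcal I_k^2$ in every case. Thus $\int|\partial_\phi\bar f|\le Ct^2\mathcal I_k/\sqrt{n'}$, which proves \eqref{eq:mix}.

\paragraph{Step 3: the case $d<d_1$.} Step 1 already gives a constant lower bound for $R^{(1)}$. For the other two targets, we hide the angle at the end of a chain of latent variables.

\emph{Construction.} Let $q=\lceil r_1/2\rceil$ and $Z_0=U$. Let $Z_1,\dots,Z_q\in\R^{n\times2}$ have independent uniform entries in $\{\pm n^{-1/2}\}$. Put $\wt Z_j=Z_j$, except that $\wt Z_q=Z_qww^\top$ when $r_1$ is odd. Set
\[
F_1=(U+t\wt Z_1,\ \wt Z_1+\wt Z_2,\ \dots,\ \wt Z_{q-1}+\wt Z_q,\ [Z_qv],\ M_0),\qquad F_2=(U,M_0,R_0^{(2)}).
\]
There are $q$ two-column blocks, and the bracketed column is present only when $r_1$ is even. So $F_1$ has $s_1$ columns.

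For large $n$, Chebyshev's inequality shows that $(Z_0,\dots,Z_q,M_0,R_0^{(2)})$ has singular values in $[1/2,2]$ with probability at least $0.99$. On this event $F_1$ is regular, since its coefficient matrix contains, after a rotation of the block $Z_q$, a unit triangular $s_1\times s_1$ matrix with bounded entries.

Multiplying the blocks by $v$ and working back from the end of the chain shows that $Uv\in\MC(F_1)$. Next use the basis consisting of all $Z_jw$, all $Z_jv$, $M_0$ and $R_0^{(2)}$. Consider the linear functional equal to $t$ at $Uw$, to $(-1)^j$ at $Z_jw$ for $j\ge1$, and to zero at the other basis vectors. It has bounded norm and vanishes on $\MC(F_1)$, as do the coordinates along $R_0^{(2)}$. So every unit vector in $\MC(Uw,R_0^{(2)})$ is at distance at least $ct$ from $\MC(F_1)$. Consequently
\[
\mathcal M=\MC(Uv,M_0),\qquad\mathcal R^{(2)}=\MC(Uw,R_0^{(2)}),
\]
and the separation is at least $ct^2$. Choose $t=C\sqrt\delta$ so that this is at least $\delta$. A small $\delta_0$ ensures $t\le1/20$. Both targets move by at least $c\phi$, and the law of $X$ does not depend on $\phi$ or the $Z_j$.

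\emph{Densities of forests.} Let $\xi_a(i)$ be $\sqrt n$ times row $i$ of $Z_a$ for $a\ge1$, and of $(U,M_0)$ for $a=0$. For every value of the $Z_j$,
\[
\kappa_{ij}:=P_{ij}/\rho=\sum_{|a-b|\le1}\xi_a(i)^\top\Lambda_{ab}(\phi)\,\xi_b(j)\in[1/4,3/4].
\]
The matrices $\Lambda_{ab}$ and their derivatives in $\phi$ are bounded by $C$, and by $Ct$ if $\{a,b\}=\{0,1\}$. By construction, $\Lambda_{ab}$ depends on $\phi$ only if $a+b\ge r_1$.

For a forest $T$ on the nodes, with $|T|$ edges, let $\mathsf t_\phi(T)=\E\prod_{ij\in T}\kappa_{ij}$. Expand the product by labeling the two ends of each edge with levels $a,b$, where $|a-b|\le1$. If a positive level occurs exactly once at some node, the term has mean zero.

Consider any other term that depends on $\phi$. It has an edge with $a+b\ge r_1$. If $a\ge1$, the corresponding endpoint has another edge labeled $a$ there, whose far label is at least $a-1$. Continue in this way. In a forest the walk must stop, and it can stop only at label $0$. It thus uses at least $a$ further edges, the last labeled $\{1,0\}$. The same holds at the other endpoint, and the two walks share no edge.

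It follows that $|T|\ge a+b+1\ge r_1+1$. Moreover, at least two edges are labeled $\{0,1\}$, counting the initial edge if $a$ or $b$ is zero. There are at most $C^{|T|}$ labelings, so differentiating in $\phi$ gives
\begin{equation}\label{eq:tree}
|\mathsf t_\phi(T)-\mathsf t_0(T)|\le C^{|T|}t^2\phi\,1_{\{|T|\ge r_1+1\}}.
\end{equation}

\emph{Comparison of the two laws.} Generate $A$ in two stages. First draw a graph $\mathcal H$ that contains each pair $i\le j$ independently with probability $\rho$, independently of the $Z_j$. Then keep each of its edges with probability $\kappa_{ij}$. Revealing $\mathcal H$ can only increase total variation. The probability that $\mathcal H$ has a loop or a cycle is at most $\sum_{j\ge1}d^j\le2d$.

Given that $\mathcal H$ is a particular forest, the restrictions of $A$ to its components are independent, because the latent rows are independent. On a component $T$, every edge pattern has probability at least $4^{-|T|}$. By inclusion--exclusion, this probability is a signed sum of at most $2^{|T|}$ values $\mathsf t_\phi(T')$ with $T'\subseteq T$. By \eqref{eq:tree}, the chi-square divergence between angles $\phi$ and $0$ on $T$ is at most $C^{|T|}t^4\phi^21_{\{|T|\ge r_1+1\}}$. The same bound holds for the Kullback--Leibler divergence, which adds over components.

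By Cayley's formula, the expected number of trees with $j$ edges in $\mathcal H$ is
\[
\binom n{j+1}(j+1)^{j-1}\rho^j\le en(ed)^j .
\]
Take $d_1\le1/8$ small enough for the series below to converge geometrically. By Pinsker's and Jensen's inequalities, the total variation is at most
\[
2d+\Big(t^4\phi^2\,n\sum_{j\ge r_1+1}(Cd)^j\Big)^{1/2}\le\frac14+C\delta\phi\sqrt{nd^{r_1+1}} .
\]
The reduction applies with $\phi=c\min\{1,\delta^{-1}(nd^{r_1+1})^{-1/2}\}$. Together with Steps 1 and 2, this proves the lower bounds. \qed

\end{document}
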